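# Random merging and negative samples in NFA learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The purpose of this paper is to measure how many negative examples a state-merging algorithm needs when it tries the pairs of states of the maximal automaton in uniformly random order. The target language is fixed, the positive sample has size $N$, and the negative sample may depend on both, but not on the order. For the words over $\{a,b,c\}$ with at most one $c$, we prove that the worst-case number is $2^{N^{1/3+o(1)}}$. The lower bound holds even for universal positive samples. We also characterize the regular languages for which polynomially many negative examples suffice. All the others need $N^{\Omega(\log N)}$ in the worst case.

*Keywords:* Grammatical inference; Finite automata; Negative sample; Random graphs

## 1. Introduction

Many algorithms for the inference of regular languages generalize a positive sample by merging states, and use a negative sample to decide which merges to refuse. *RPNI* [11] is the classical example, and the search space of these algorithms was described in [3].

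The amount of data they need depends on the order of the merges. For deterministic automata, data-dependent orders may require exponential characteristic samples [7], and a sufficient condition for polynomial ones is given in [4]. Nondeterministic finite automata (*NFAs*) cannot be identified from polynomial time and data [6]. These bounds concern families of targets of growing size. Random merges were studied experimentally in [12], where an abrupt increase of the accepted language was observed.

García, Vázquez de Parga, Álvarez and Ruiz [5] proved that, for *NFAs*, convergence does not depend on the order, so that their algorithm *OIL* may merge at random. They use a *universal* positive sample, which depends only on the target, and a negative sample, which may have to grow with the positive one. Their Proposition 16 builds the latter with at most one word for each pair of states. This suggests that $O(N^2)$ negative words suffice for a positive sample of size $N$.

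We show that uniformly random merging can need far more. Let $L_1$ be the set of words over $\{a,b,c\}$ with at most one $c$, which is accepted by a deterministic automaton with two states. When the pairs of states are tried in uniformly random order, the number of negative words needed for $L_1$ is, in the worst case, between
$$2^{\Omega(N^{1/3}/\log^{7/3}N)}\qquad\text{and}\qquad 2^{O(N^{1/3}\log^{6}N)}.$$
The negative words may be chosen with full knowledge of the target and the positive sample, but before the order is drawn. We know of no published superpolynomial lower bound for this procedure.

We also determine which regular languages have polynomial cost. Finally, we show that the particular implementation in [5, Section 4.1], which numbers the *states* at random and then proceeds lexicographically, has polynomial cost for every fixed target. These two ways of merging at random are therefore very different.

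The exponent $1/3$ is that of distances in critical random graphs [10] and in random minimum spanning trees [1]. We borrow from that area the exploration by branching processes [8] and the idea behind the logarithmic height of random recursive trees [13]. A related undirected process with forbidden connections is studied in [9]. Our graphs are directed and come from arbitrary samples, so we prove all the estimates we need.

Section 2 fixes the notation. Sections 3 and 4 prove the lower and upper bounds. Section 5 deals with other languages and orders, and Section 6 contains the conclusions.

## 2. Definitions and notations

### 2.1. Languages and automata

We write $A$ for a finite alphabet, $\lambda$ for the empty word and $\overline L$ for the complement of $L\subseteq A^*$. The *residuals* of $L$ are the languages $u^{-1}L=\{v:uv\in L\}$.

The *maximal automaton* $MA(D_+)$ of a finite set $D_+$ consists of one separate path for each word. Its states are the pairs $(u,v)$ with $uv\in D_+$, and a transition labeled $a$ leads from $(u,av)$ to $(ua,v)$. The states $(\lambda,x)$ are initial and the states $(x,\lambda)$ are final. The *size* of $D_+$ is the number of states, $\sum_{x\in D_+}(|x|+1)$.

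Let $G$ be a set of unordered pairs of states, and let $MA(D_+)/G$ be the quotient obtained by merging each of them. Its states are called *blocks*. A *walk* is a sequence of moves, each of which is a transition of $MA(D_+)$ or a *jump* between the two states of a pair in $G$. Jumps read no letter.

The quotient accepts exactly the labels of the walks from initial to final states, so its language grows with $G$. The label of a walk with $j$ jumps is a product of $j+1$ factors of words of $D_+$. A walk is *reduced* if no jump is immediately undone. Every walk can be reduced without changing its ends or its label.

An automaton is *irreducible in* $L$ if it accepts a subset of $L$ and no proper quotient of it does.

### 2.2. Random merging

**Definition 1.** Let $D_+\subseteq L$ be finite and let $D_-\subseteq\overline L$. *Random merging* gives each pair of states of $MA(D_+)$ an independent uniform *time* in $[0,1]$. Starting with $G=\emptyset$, it tries the pairs in order of time. A pair is added to $G$ if the resulting quotient accepts no word of $D_-$, and is *refused* otherwise. The run is *safe* if the final quotient accepts a subset of $L$.

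The output is irreducible in $\overline{D_-}$, because any two of its blocks are joined by a refused pair. Thus random merging is an instance of *OIL* with the whole sample given at once. The output of a safe run is irreducible in $L$.

**Theorem 2** ([5, Proposition 11, Corollary 13 and Theorem 15]). *Every regular language $L$ has a finite subset $D_0$, called a universal sample, with the following property. For every finite $D_+$ with $D_0\subseteq D_+\subseteq L$, every quotient of $MA(D_+)$ that is irreducible in $L$ accepts $L$.*

For such $D_+$, a run identifies $L$ if and only if it is safe.

**Definition 3.** The *cost* $\nu_L(N)$ is the least $k$ such that, for every $D_+\subseteq L$ of size at most $N$, some $D_-\subseteq\overline L$ with at most $k$ words makes random merging safe with probability at least $1/2$.

The *ideal run* is the one that uses all of $\overline L$ in place of $D_-$. Let $D_-^{[J]}$ be the set of words outside $L$ that are products of $J$ factors, possibly empty, of words of $D_+$. It has at most $N^{2J}$ words.

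**Proposition 4.** *Fix an order of the pairs. Suppose that every pair refused by the ideal run would, if added, cause a word of $D_-^{[J]}$ to be accepted. Then the run with $D_-^{[J]}$ is safe.*

**Proof.** By induction, the two runs make the same decisions. ∎

The next example shows why it is not enough to examine the pairs separately.

**Example 5.** Take $L_1$ and $D_+=\{ca,aba,ac\}$. Merge $(c,a)$ with $(a,ba)$, and $(ab,a)$ with $(a,c)$. The only accepted word outside $L_1$ is $cbc$, and no single merge in $MA(D_+)$ causes it to be accepted. Hence the negative sample built in the proof of [5, Proposition 16] does not exclude this quotient. The statement of that proposition remains true, since one can take a word for each partition whose quotient accepts a word outside the target.

## 3. A lower bound

Let $X=\{a,b\}^*$, where $a$ and $b$ are distinct letters. In this section $L$ is any language for which there are words $u,v$ with
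$$X\cup uX\cup Xv\subseteq L,\qquad uXv\cap L=\emptyset. \tag{1}$$
For $L_1$ we can take $u=v=c$. Note that (1) implies $u,v\notin X$.

Fix a finite $D_0\subseteq L$, for instance a universal sample. For large $\ell$, put
$$t=2^\ell,\quad m=\ell+1,\quad h=\lfloor t^{1/3}/m^2\rfloor,\quad \varepsilon=1/h,\quad K=hm^3,\quad p=\frac{2(1+\varepsilon)}{t\,m(m+1)},$$
$$D_+=D_0\cup\{a,b\}^\ell\cup\{ua^K,\ a^Kv\}.$$
This sample has size $(1+o(1))tm$. We call the $t$ words of $\{a,b\}^\ell$ *plain*. Each of them has $m$ states. Let
$$R=\{(ua^i,a^{K-i}):1\le i\le K\},\qquad S=\{(a^i,a^{K-i}v):0\le i<K\}.$$

A pair is *early* if its time is at most $p$. Let $\mathcal A_p$ be the quotient by all the early pairs. Walks in this section refer to these pairs. We shall prove that $\mathcal A_p$ accepts words outside $L$, but that these words cannot be predicted.

A *route of length* $j\ge0$ starts at a state of $R$ and jumps successively into $j$ distinct plain words, following zero or more transitions in each. It is *closed* if its last state forms an early pair, other than its own jumps, with a state of $R\cup S$ or of one of its own plain words.

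**Proposition 6.** *With probability $1-o(1)$, both of the following hold:*

1. *Every state in an early pair belongs to $R$, to $S$ or to a plain word.*
2. *No route of length at most $h$ is closed.*

**Proof.** Only $O(1)$ states are excluded in the first statement. Each lies in an early pair with probability $O(tmp)=O(1/m)$.

There are $t\,m(m+1)/2$ ways of choosing a plain word together with the states at which it is entered and left. So, for $j\le h$, the expected number of routes of length $j$ is at most $K(1+\varepsilon)^j\le eK$. Given its jumps, a route is closed with probability at most $(2K+hm)p\le3Kp$. The expected number of closed routes of length at most $h$ is therefore
$$O(hK^2p)=O(h^3m^4/t)=O(m^{-2}).\qquad ∎$$

**Proposition 7.** *If $D_-\subseteq\overline L$ has at most $2^h$ words, then $\mathcal A_p$ accepts a word of $D_-$ with probability $o(1)$, uniformly in $D_-$.*

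**Proof.** Assume the two statements of Proposition 6. By the first one and (1), every accepted word outside $L$ has the form $uwv$, where $w$ labels a reduced walk from $(u,a^K)$ to $(a^K,v)$. This walk reads $a^i$, for some $1\le i\le K$, and then jumps.

Suppose that after $a^i$ it has followed a route of length $j\le h$ and is about to jump again. The new pair is not one of its earlier jumps. Indeed, only the last jump has a state in the current word, and the walk is reduced. Since the route is not closed, the walk enters a new plain word, which it must later leave. By induction, the walk begins with $a^i$ followed by a route of length $h$.

Now fix $w$. We bound, without conditioning, the expected number of such beginnings whose label is a prefix of $w$. There are $K$ choices for $i$. At each jump there are at most $m$ choices for the entry position. If $d$ letters are then read, they are prescribed by $w$ and the previous choices, so at most $t2^{-d}$ plain words are possible. Summing over $d$, the expected number is at most
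$$K(2mtp)^h\le K(8/m)^h\le4^{-h}$$
for large $\ell$. A union bound over $D_-$ completes the proof. ∎

**Proposition 8.** *With probability $1-o(1)$, the automaton $\mathcal A_p$ accepts a word outside $L$.*

**Proof.** Let $t'=\lceil(1-\varepsilon/4)t\rceil$. Start with a queue containing $R$. While the queue is nonempty and at least $t'$ plain words are unvisited, do the following:

- Remove a state $s$ from the queue, choose $t'$ unvisited plain words, and reveal which pairs between $s$ and their states are early.
- Mark each word that has such a pair as visited. Add to the queue its states from the first one paired with $s$ onwards.

No pair is examined twice. Hence the numbers of states added in the successive steps are independent copies of a variable $W$, with
$$\mathbb EW=t'\sum_{i=1}^m\bigl(1-(1-p)^i\bigr)\ge(1-\varepsilon/4)(1+\varepsilon)(1-mp)\ge1+\varepsilon/2.$$
Also $\mathbb EW\le2$, and $W$ is a sum of independent variables with values in $[0,m]$. Thus $\mathbb EW^2\le2m+4\le3m$. For $\theta=\varepsilon/(3m)$ we obtain
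$$\mathbb Ee^{-\theta(W-1)}\le\exp\bigl(\theta-\theta\,\mathbb EW+\theta^2\,\mathbb EW^2/2\bigr)\le1.$$
So $e^{-\theta q}$ is a supermartingale, where $q$ is the length of the queue. The queue empties with probability at most $e^{-\theta K}=e^{-m^2/3}$.

Otherwise more than $\varepsilon t/4$ plain words are visited. The pairs between their last states and $S$ have not been examined. The probability that none is early is at most $e^{-pK\varepsilon t/4}\le e^{-m/4}$. If one is early, some walk from $R$ to $S$ has its label in $X$, and a word of $uXv$ is accepted. ∎

**Theorem 9.** *There is a constant $\gamma>0$ with the following property. Let $L$ satisfy (1) and let $D_0\subseteq L$ be finite. For every large $N$ there is a sample $D_0\subseteq D_+\subseteq L$ of size at most $N$ such that, for every $D_-\subseteq\overline L$ with at most $2^{\gamma N^{1/3}/\log^{7/3}N}$ words, random merging is safe with probability $o(1)$.*

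**Proof.** Take the largest $\ell$ whose sample has size at most $N$. Then $h=\Theta(N^{1/3}/\log^{7/3}N)$. By Propositions 7 and 8, with probability $1-o(1)$ the automaton $\mathcal A_p$ accepts a word outside $L$ and no word of $D_-$. In that case no early pair is refused, so the language of the output contains that of $\mathcal A_p$. ∎

## 4. The exponent is exact for $L_1$

We now show that no positive sample of $L_1$ is substantially worse than the one above.

### 4.1. Distances after unrestricted merges

**Proposition 10.** *There is a constant $C$ such that the following holds for large $N$. Take disjoint directed paths with at most $N$ states in all, and allow each pair of states as a jump independently with probability $p\in[0,1]$. With probability at least $1-N^{-6}$, whenever a state can be reached from another, it can be reached with at most $\Delta=CN^{1/3}\log^4N$ jumps.*

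**Proof.** We may assume $0<p<1$. Write $1-p=e^{-r}$ and, in this proof, $\varepsilon=N^{-1/3}$.

Fix a starting state. Let $Z_k$ be the number of states that can be reached with $k$ jumps and no fewer. Let $Y_k$ be the set of states that cannot be reached with at most $k$ jumps. It consists of an initial segment of each path. For $y\in Y_k$, let $f_k(y)$ count the states of $Y_k$ at or after $y$ on its path.

The sequence $(Z_k,Y_k)$ is a Markov chain. In one step, each $y\in Y_k$ is *hit* independently with probability $1-e^{-rZ_k}$. On each path, the states from the first hit onwards are removed from $Y_k$, and $Z_{k+1}$ is the total number removed.

We shall prove that, from any position of this chain, the expected time until $Z_k=0$ is $O(\varepsilon^{-1}\log^3N)$. Markov's inequality, applied to $\lceil7\log_2N\rceil$ consecutive periods, and a union bound over the starting state then give the proposition.

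*Two estimates.* Put
$$\psi_k(\theta)=r\sum_{y\in Y_k}\bigl(1-e^{-\theta f_k(y)}\bigr),\qquad \eta_k=rZ_k\max_{y\in Y_k}f_k(y),$$
with $\eta_k=0$ if $Y_k$ is empty. The function $\psi_k$ is concave and nondecreasing, $\psi_k(0)=0$, and $\psi_{k+1}\le\psi_k$. Writing $\mathbb E_k$ for expectation given the history up to step $k$, we have
$$\exp\bigl(-Z_k\psi_k(\theta)\bigr)\le\mathbb E_k\,e^{-\theta Z_{k+1}}\le\exp\bigl(-e^{-\eta_k}Z_k\psi_k(\theta)\bigr). \tag{2}$$

For the first inequality, give each $y$ an independent Poisson number $\xi_y$ of hits, with mean $rZ_k$, and use $Z_{k+1}\le\sum_y\xi_yf_k(y)$. For the second, note that $y$ is the first hit on its path with probability at least $(e^{rZ_k}-1)e^{-\eta_k}\ge rZ_ke^{-\eta_k}$. Then multiply the contributions of the paths, which are independent, and use $1-x\le e^{-x}$.

We also have
$$\mathbb E\sum_k\min(\eta_k,1)=O(\log^2N). \tag{3}$$
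To see this, for each power of two $M\le2N$ let $n_k(M)$ count the paths with more than $M/2$ states in $Y_k$. Choose $M$ with $M/2<\max f_k\le M$. A counted path ceases to be counted if one of its first $\lfloor M/2\rfloor+1$ states is hit. This has probability at least $1-e^{-\eta_k/2}\ge\min(\eta_k,1)/3$. So the harmonic sum $\sum_{i=1}^{n_k(M)}1/i$ falls in expectation by at least that amount. These sums never increase, and their total over $M$ is $O(\log^2N)$. This proves (3).

*Rounds.* Let $T=\lceil4\varepsilon^{-1}\ln N\rceil$. We divide time into rounds. If a round begins at step $k$, with $Z_k\ge1$, let $\theta$ be the integer power of two with $1\le\theta Z_k<2$. Then $1/N\le\theta\le1$, so $\theta$ has $O(\log N)$ possible values. We apply the first case that holds.

**(a)** $\psi_k(2\theta)\le(1-\varepsilon)2\theta$. The round lasts $T$ steps.

Here $\psi_k(\infty)=r|Y_k|\le2\theta/(1-e^{-2\theta})\le3$. By concavity and monotonicity, $\psi_k(x)\le\max\{2\theta,(1-\varepsilon)x\}$ for every $x$. Hence the $T$-th iterate of $\psi_k$ at $\infty$ is at most $2\theta$. Iterating the first inequality of (2), we get
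$$\Pr(Z_{k+T}=0)\ge e^{-2\theta Z_k}\ge e^{-4}.$$
The expected number of these rounds is at most $e^4$.

**(b)** $\psi_k(\theta)\ge(1+\varepsilon)\theta$. The round lasts $T$ steps.

Call it *successful* if $\eta_k+\dots+\eta_{k+T-1}>1$ or $\psi_{k+T}(\theta)<(1+\varepsilon)\theta$. The second alternative occurs at most once for each $\theta$. By (3), the expected number of successful rounds is $O(\log^2N)$.

Define $\theta_k=\theta/e$ and $\theta_{j+1}=\theta_je^{\eta_j}/(1+\varepsilon)$. Stop at the first $j\ge k$ for which $\eta_k+\dots+\eta_j>1$ or $\psi_j(\theta)<(1+\varepsilon)\theta$. Before stopping we have $\theta_{j+1}\le\theta$, and so $\psi_j(\theta_{j+1})\ge(1+\varepsilon)\theta_{j+1}$ by concavity. By (2), the stopped sequence $e^{-\theta_jZ_j}$ is a supermartingale.

Its initial value is at most $e^{-1/e}$. In an unsuccessful round it is not stopped before step $k+T$, and $\theta_{k+T}\le(1+\varepsilon)^{-T}\le N^{-2}$, so its final value is at least $e^{-1/N}$. Thus the round is unsuccessful with probability at most $e^{-1/e+1/N}\le3/4$. The expected number of these rounds is $O(\log^2N)$.

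**(c)** $\eta_k>\varepsilon$. The round lasts one step. By (3), the expected number of these rounds is $O(\varepsilon^{-1}\log^2N)$.

**(d)** In the remaining case the round also lasts one step.

Since (a) and (b) fail, concavity gives $1-\varepsilon<\psi_k(\theta)/\theta<1+\varepsilon$. By the Cauchy–Schwarz inequality,
$$4\varepsilon\theta>2\psi_k(\theta)-\psi_k(2\theta)=r\sum_y\bigl(1-e^{-\theta f_k(y)}\bigr)^2\ge\frac{(1-\varepsilon)^2\theta^2}{rN}.$$
As $N=\varepsilon^{-3}$, it follows that
$$\varepsilon^2/5\le r/\theta\le rZ_k\le\eta_k\le\varepsilon.$$

Each $y$ contributes at most $r/\theta\le\varepsilon$ to the ratio $\psi_k(\theta)/\theta$. Let $W$ be the total contribution of the states that are hit. The ratio falls by at least $W$. The mean $\mu$ of $W$ satisfies $\varepsilon^2/20\le\mu\le2\varepsilon$, and $\mathbb E_kW^2\le\varepsilon\mu+\mu^2\le3\varepsilon\mu$. Therefore
$$\mathbb E_k\min(W,3\varepsilon)\ge\mathbb E_k\Bigl(W-\frac{W^2}{12\varepsilon}\Bigr)\ge\frac{3\mu}4\ge\frac{\varepsilon^2}{30}.$$

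For fixed $\theta$, truncate the ratio to the interval $[1-4\varepsilon,1+\varepsilon]$. The truncated ratio never increases, and each round of this kind with that $\theta$ lowers it in expectation by at least $\varepsilon^2/30$. So the expected number of these rounds is at most $150/\varepsilon$ for each $\theta$.

Adding the four cases, the expected time is $O(T\log^2N)=O(\varepsilon^{-1}\log^3N)$. ∎

### 4.2. The ideal run

Let $D_+\subseteq L_1$ have size at most $N$, and consider the ideal run. We assume that $c$ occurs in $D_+$, since otherwise every run is safe.

At each moment, let $F$ be the set of states that can be reached by a walk from the end of a $c$-transition. Let $B$ be the set of states from which the beginning of a $c$-transition can be reached. Both sets grow with time, and they are disjoint because no word with two $c$'s is accepted. The remaining states are called *free*.

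A pair is refused exactly when it has one state in $F$ and the other in $B$. Such a pair clearly creates a word with two $c$'s. Conversely, suppose that a new pair creates a walk from one $c$-transition to another, possibly the same one. The first use of the pair shows that one of its states was in $F$, and the last use shows that one was in $B$. They are different states because $F\cap B=\emptyset$.

**Proposition 11.** *With probability $1-O(1/N)$, the following holds throughout the ideal run. If a walk through free states leads from $s$ to $s'$, then some such walk has at most $\Delta$ jumps.*

**Proof.** Fix a time $\tau$ and a set $V$. We claim that the event that $V$ is the set of free states at time $\tau$ does not depend on the times of the pairs inside $V$.

Take a run in which the event occurs, with sets $F_\tau$, $B_\tau$ and $G_\tau$ at time $\tau$. The set $F_\tau$ is closed under transitions and under the jumps of $G_\tau$, and it is disjoint from $V$. So, for any subset of $G_\tau$, adding or removing pairs inside $V$ does not change the corresponding set $F$. The same holds for $B$.

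Now change the times of the pairs inside $V$. Decisions depend only on $F$ and $B$. By induction, the two runs make the same decision on every other pair up to time $\tau$. They then have the same free states, which proves the claim.

Every pair inside $V$ that has been tried by time $\tau$ has been added. Hence, given $V$, the jumps inside $V$ are present independently with probability $\tau$, and Proposition 10 applies.

Take a union bound over the times $\tau=j/N^5$, $0\le j\le N^5$. With probability $1-O(1/N)$, no two pairs have their times in the same interval of this grid. In that case every stage of the run occurs at a grid point. ∎

The set $F$ grows only when a state $s\in F$ is merged with a free state $s'$. Its new members are the states reached from $s'$ through free states. Give level $0$ to the initial members of $F$, and give the new members the level of $s$ plus one. Define levels in $B$ symmetrically.

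**Proposition 12.** *With probability at least $1-2/N$, every level is at most $3\log_2N$.*

**Proof.** A pair that has been tried either lies within a block or joins $F$ to $B$. So all the pairs between $F$ and the free states are untried. Given the past, and given that the next pair joins $F$ to a specified free state $s'$, its other state is uniform in $F$. The number $g$ of new members depends only on the past and on $s'$.

It follows that $\sum_{x\in F}2^{\mathrm{level}(x)}$ is multiplied in expectation by $1+2g/|F|\le(|F|+g)^2/|F|^2$. Hence
$$|F|^{-2}\sum_{x\in F}2^{\mathrm{level}(x)}$$
is a supermartingale with initial value at most $1$. With probability at least $1-1/N$ its final value is at most $N$, and then $2^{\mathrm{level}(x)}\le N^3$ for every $x\in F$. The same argument applies to $B$. ∎

**Theorem 13.** *For every $D_+\subseteq L_1$ of size at most $N$, some negative sample with $2^{O(N^{1/3}\log^6N)}$ words makes random merging safe with probability $1-O(1/N)$. Consequently,*
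$$\nu_{L_1}(N)=2^{N^{1/3+o(1)}}.$$

**Proof.** Assume the conclusions of Propositions 11 and 12. A state of level $d$ in $F$ can be reached from a $c$-transition with at most $d(\Delta+1)$ jumps, and symmetrically for $B$.

So every refused pair would create a walk that reads two $c$'s and has at most $6(\Delta+1)\log_2N+1$ jumps. Extend it without jumps to the beginning of its first word and the end of its last. Its label belongs to $D_-^{[J]}$, with $J=O(N^{1/3}\log^5N)$. Proposition 4 gives the upper bound, and Theorem 9 gives the lower bound. ∎

## 5. Other languages and other orders

In this section $L$ is a fixed regular language with $n$ residuals.

### 5.1. The languages of polynomial cost

**Definition 14.** The vertices of the graph $\Gamma_L$ are the ordered pairs $(P,Q)$ of distinct residuals of $L$ with $P\cap Q\ne\emptyset$. An arc labeled $a$ leads from $(P,Q)$ to $(a^{-1}P,a^{-1}Q)$ whenever the latter is a vertex. The language is *branching* if two closed paths of $\Gamma_L$ start at the same vertex with different letters.

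This condition can be tested in polynomial time from the minimal deterministic automaton.

**Example 15.** The language $L=\{a,b\}^*aa\{a,b\}^*$ is branching, since $b$ and $ab$ label closed paths at $(L,\{a,b\}^*)$. Unary languages are not branching. Neither are Angluin's $k$-reversible languages [2], for which $\Gamma_L$ has no path of length $k$.

**Proposition 16.** *If $L$ is not branching, then $\nu_L(N)=N^{O(1)}$.*

**Proof.** Every strongly connected component of $\Gamma_L$ that contains an arc is a single cycle. As in the study of languages of polynomial density [14], a path is determined by a bounded amount of information and its number of turns around each cycle. So there are $N^{O(1)}$ paths of length less than $nN$.

Let $D_-$ consist of the words $uawa'v\notin L$ such that $u$ is a prefix and $v$ a suffix of words of $D_+$, $a,a'\in A\cup\{\lambda\}$, and $w$ is empty or labels one of these paths. We show that a quotient accepting a word outside $L$ accepts a word of $D_-$.

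Take a shortest path $B_0,\dots,B_k$ in the quotient, labeled $a_1\cdots a_k$, for which there are states $(u,\cdot)\in B_0$ and $(\cdot,v)\in B_k$ with $ua_1\cdots a_kv\notin L$. Such a path exists, and this word is accepted. By minimality the pairs $(B_i,(ua_1\cdots a_i)^{-1}L)$ are distinct, so $k<nN$. If $k\le2$, we are done.

Otherwise, put $w=a_2\cdots a_{k-1}$ and choose $(u',\cdot)\in B_1$ and $(\cdot,v')\in B_{k-1}$. By minimality, the words $ua_1wv'$, $u'wv'$ and $u'wa_kv$ belong to $L$, whereas $ua_1wa_kv$ does not. For every prefix $w'$ of $w$, the residuals by $ua_1w'$ and $u'w'$ are therefore distinct and intersect. Hence $w$ labels a path of $\Gamma_L$. ∎

**Proposition 17.** *If $L$ is branching, then $\nu_L(N)\ge N^{\Omega(\log N)}$.*

**Proof.** Let $x,y$ label closed paths at $(P,Q)$ with different first letters. Taking powers, we may assume $|x|=|y|$. By symmetry we may assume $P\not\subseteq Q$. Choose words with $u_0^{-1}L=P$, $u_1^{-1}L=Q$, $v_0\in P\cap Q$ and $v_1\in P\setminus Q$. For $z\in\{x,y\}^*$,
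$$u_izv_j\notin L\iff i=j=1. \tag{4}$$
Appending copies of $x$ to $u_1$ and prepending copies to $v_1$, we may assume $0<|u_1|-|u_0|<|v_1|-|v_0|$.

Let $t=2^\ell$ and
$$D_+=\{u_ix^\ell yzx^\ell v_j:\ z\in\{x,y\}^\ell,\ (i,j)\ne(1,1)\}.$$
These $3t$ words are distinct, and the size is $\Theta(\ell t)$. We call $(i,j)$ the *kind* of a word. Its *entries* are the states after $u_ix^g$, and its *exits* are the states after $u_ix^\ell yzx^g$, for $1\le g\le\ell$.

A *chain* consists of a word of kind $(1,0)$, then $k$ distinct words of kind $(0,0)$, then a word of kind $(0,1)$, together with $k+1$ pairs. Each pair joins an exit of one word to an entry of the next.

Merging these pairs turns the words of the chain into an oriented tree. By (4), the tree accepts exactly one word outside $L$, namely the label of the path from the beginning of its first word to the end of its last. We call it the *trace*. The trace determines the sequence of words, because each $z$ is preceded by $y$ and has a fixed length. So, if $|D_-|\le(t/2)^k$ and $k\le t/2$, at least half of the chains have their trace outside $D_-$.

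Call a pair *early* if its time is at most $p=1/(\ell^2t)$. A chain is *isolated* if its pairs are early and no other pair touching its words is early. Only $O(k\ell^2t)$ pairs touch its words, so this has probability $p^{k+1}2^{-O(k)}$. There are at least $t^2(t/2)^k\ell^{2(k+1)}$ chains. Let $I$ count the isolated chains whose trace is outside $D_-$. Then $\mathbb EI\ge t\,2^{-O(k)}$, which tends to infinity if $k=\lfloor\beta\ell\rfloor$ for a small constant $\beta>0$.

Two distinct chains that share a word cannot both be isolated. For chains with no common word, the two events have only $O(\ell^4)$ pairs in common, and both require these not to be early. Their joint probability is thus $1+o(1)$ times the product of their probabilities. Hence $\mathbb EI^2\le\mathbb EI+(1+o(1))(\mathbb EI)^2$, and $I>0$ with probability $1-o(1)$.

No pair of a chain counted by $I$ is refused, since up to time $p$ its words are disconnected from the rest and accept no word of $D_-$. So the output accepts its trace. Finally, $(t/2)^k=N^{\Omega(\log N)}$ when $\ell$ is the largest value whose sample has size at most $N$. ∎

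Together, these propositions give the following characterization.

**Theorem 18.** *Random merging has polynomial cost for a regular language if and only if the language is not branching.*

### 5.2. Numbering the states

In the example run of [5, Section 4.1], the states are numbered and the pairs $(i,j)$, $i<j$, are tried lexicographically. Our lower bounds do not apply to such orders.

**Proposition 19.** *Let $J=n(2^n+1)+1$. For every finite $D_+\subseteq L$ and every numbering, the lexicographic run with $D_-^{[J]}$ is safe.*

**Proof.** Consider the ideal run. The *type* of a block is the set of residuals $u^{-1}L$ over the words $u$ that reach it. As in [5, Proposition 3], two blocks of the same type can be merged without leaving $L$. Indeed, by induction on its length, a word reaching a block after the merge still has its residual in the type of that block.

When $(i,j)$ is tried, any two blocks containing states smaller than $i$ are joined by a refused pair. They have different types, so there are at most $2^n$ of them. Even after adding $(i,j)$, there are therefore at most $2^n+1$ blocks with more than one state.

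If the pair is refused, take a shortest accepting path with label outside $L$ in the quotient it would create. This path visits each block at most $n$ times. Cutting it at the blocks with more than one state writes its label as a product of $J$ factors. Proposition 4 applies. ∎

## 6. Conclusions

The order of the merges does not affect the convergence proved in [5], but it has a large effect on the negative sample. For a fixed two-state target, lexicographic merging needs only polynomially many negative words, under any numbering of the states. Trying the pairs in uniformly random order needs $2^{N^{1/3+o(1)}}$ in the worst case, even when the positive sample is universal. Its cost is superpolynomial for exactly the branching regular languages.

The upper bound with exponent $1/3$ has been proved only for $L_1$. We do not know whether another regular language has a larger exponent, or whether some branching language has cost $N^{O(\log N)}$.
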